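# *A priori* TSP with Scenarios of Size Four: A Short Hardness Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Ee, van Iersel, Janssen and Sitters proved that the *a priori* traveling salesman problem in the scenario model is NP-hard and APX-hard for scenarios of size four. They excluded approximation ratio 1.0117 unless P = NP, and ratio 1.0242 under the Unique Games Conjecture. We obtain all of these statements from one elementary reduction and Håstad's theorem on linear equations modulo 2. The proof needs no inapproximability result for Max Cut, no Unique Games and no Majority Is Stablest theorem. It excludes every ratio below $29/28\approx1.0357$ unless P = NP. We also note that standard doubling gives a 6-approximation for metric instances with nested scenarios.

**Keywords:** Traveling salesman problem · A priori optimization · Hardness of approximation · Linear equations

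## 1 Introduction

In *a priori* routing, a route is fixed before it is known which clients need a visit. The absent clients are then skipped, and the route is judged by its average length. We study the version in which the possible sets of clients are listed in the input.

An instance of *a priori* TSP in the scenario model consists of a metric on a finite set $V$ and scenarios $S_1,\dots,S_m\subseteq V$ with probabilities $p_1,\dots,p_m$. A solution, or first-stage tour, is a cyclic ordering of $V$. Its restriction to $S_j$ is the second-stage tour of that scenario. We minimize the expected second-stage length and denote the optimum by $\mathrm{OPT}$.

If vertices are active independently, constant ratios are achievable [1]. For arbitrary distributions, Schalekamp and Shmoys [2] gave a randomized $O(\log n)$-approximation on $n$ vertices. The scenario model was studied by van Ee et al. [3]. Their main hardness result (Theorems 3 and 4 of the conference version) concerns the case $|S_j|\le4$. It says that this case is NP-complete, has no 1.0117-approximation unless P = NP, and has no 1.0242-approximation under the Unique Games Conjecture (UGC).

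Their reduction from Max Cut is short, but the two ratios come from two separate bodies of work. The first uses the $16/17$ bound for Max Cut. That bound combines Håstad's theorem on linear equations [4] with the computer-constructed gadgets of Trevisan et al. [5]. The second uses the reduction from Unique Games by Khot et al. [6], whose analysis needs the Majority Is Stablest theorem [7]. A recent preprint [8] removes the UGC from the latter Max Cut bound. It still uses Majority Is Stablest, together with the 2-to-1 Games Theorem and further Fourier analysis.

We bypass Max Cut. The idea is that a scenario on four vertices already tests a parity: two chords of a circle cross exactly when an odd number of the four comparisons between their endpoints hold. A linear equation can therefore be written down directly, as one scenario for the equation and two for each of its literals. This takes seven scenarios per equation, where [3] takes one per edge. In return, a table with four rows replaces everything used from [5–8], and one argument covers both ratios. The only outside input is Håstad's theorem, on which the weaker ratio of [3] already depends.

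Several ingredients have appeared before. Scenarios of length 4 or 6 in a complete bipartite metric are taken from [3]. Encoding truth values by betweenness constraints goes back to Opatrny [9] and Chor and Sudan [10]. Newman [11] reduced linear equations to another ordering problem, Maximum Acyclic Subgraph. Austrin et al. [12] use a far-away point to test the order of two others. The parity rule for chords is folklore. We have not found the combination below in the literature.

Our instances are not planar in general. We therefore do not recover the side remarks in [3] on planar metrics, nor those on the path version with three vertices per scenario.

We prove the hardness theorem in Sect. 2. Section 3 is independent of it and shortens the treatment of nested scenarios in [3]. We close with two questions.

## 2 Small Scenarios

We reduce from Max 3-Lin. The input is a list of $q$ equations
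$$\ell_1+\ell_2+\ell_3=0 \pmod 2,$$
where each $\ell_i$ is a literal, that is, a variable $x$ or its negation $\bar x=1+x$. An equation with right-hand side 1 takes this form after negating one literal. Repeated equations and repeated variables are allowed. We use the following result.

**Theorem 1 (Håstad [4], Theorem 5.4 and its proof).** *For every fixed $0<\varepsilon<1/4$, it is NP-hard to distinguish instances of Max 3-Lin in which some assignment violates at most $\varepsilon q$ equations from those in which every assignment violates at least $(\frac12-\varepsilon)q$ equations.*

Given the equations, we create red and blue vertices. There are blue vertices $r,t$, a red vertex $s$, and red vertices $x,\bar x$ for every variable. Every equation also has its own red vertex $u$ and its own blue vertex $v$. Distinct vertices are at distance 2 if they have the same color, and at distance 1 otherwise. This is a metric.

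For an equation $\ell_1+\ell_2+\ell_3=0$, put
$$(a_1,b_1)=(s,v),\qquad (a_2,b_2)=(u,t),\qquad (a_3,b_3)=(u,v),$$
and create the seven scenarios
$$C=\{s,t,u,v\},\qquad A_i=\{r,b_i,\ell_i,\bar\ell_i\},\qquad B_i=\{r,b_i,a_i,\bar\ell_i\}\qquad(i=1,2,3).$$
Each of the $7q$ scenarios has probability $1/(7q)$. Equal scenarios are counted with multiplicity; one may also merge them and add their probabilities.

Every scenario has two red and two blue vertices. Its second-stage tour has length 4 if the colors alternate, and length 6 otherwise. In the first case we call the scenario *satisfied*. A tour with $k$ unsatisfied scenarios thus has expected length $4+2k/(7q)$.

We read a tour as a linear order $<$ that starts at $r$, in the direction for which $s<t$. Let $[y<z]$ be 1 if $y<z$ and 0 otherwise. Since $r$ comes first, $A_i$ or $B_i$ is satisfied exactly when $b_i$ lies between its two red vertices. Scenario $C$ is satisfied exactly when its vertices appear in one of the four alternating orders with $s<t$. These are listed in Table 1.

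**Table 1.** The orders that satisfy $C$. The rows are precisely the four triples with even sum.

| Order | $[a_1<b_1]=[s<v]$ | $[a_2<b_2]=[u<t]$ | $[a_3<b_3]=[u<v]$ |
|---|:-:|:-:|:-:|
| $v\;s\;t\;u$ | 0 | 0 | 0 |
| $u\;v\;s\;t$ | 0 | 1 | 1 |
| $s\;t\;u\;v$ | 1 | 0 | 1 |
| $s\;v\;u\;t$ | 1 | 1 | 0 |

**Lemma 1.** *The minimum number of unsatisfied scenarios equals the minimum number $K$ of violated equations. Hence $\mathrm{OPT}=4+2K/(7q)$.*

*Proof.* Given a tour, assign to each literal $\ell$ the value $[\ell<\bar\ell]$. A literal and its negation get opposite values, so this is an assignment. Consider an equation whose seven scenarios are satisfied. By $B_i$ and then $A_i$,
$$[a_i<b_i]=[b_i<\bar\ell_i]=[\ell_i<\bar\ell_i]\qquad(i=1,2,3).$$
By $C$ and Table 1, these three values have even sum, so the equation holds. Thus every violated equation has an unsatisfied scenario among its own seven.

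Conversely, take an assignment. Visit $r$, then the true literals, then a middle block, and then the false literals. To build the middle block, start with the sequence $s\,t$. For each equation, insert its vertices $u,v$ according to the row of Table 1 whose first two entries are the values of $\ell_1,\ell_2$. Different equations share only $s$ and $t$ in this block, so the insertions do not conflict.

Every $C$ is satisfied by construction. Every $A_i$ is satisfied because $\ell_i$ and $\bar\ell_i$ lie on opposite sides of the middle block. Moreover, $[b_i<\bar\ell_i]$ is the value of $\ell_i$, so $B_i$ is satisfied exactly when the $i$th entry of the chosen row equals that value. This always holds for $i=1,2$, and it holds for $i=3$ exactly when the equation holds. Thus there is exactly one unsatisfied scenario per violated equation. $\square$

**Theorem 2.** *A priori TSP is NP-complete when every scenario has four vertices and all distances are 1 or 2. Unless P = NP, these instances admit no $\alpha$-approximation for any constant $\alpha<29/28$.*

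*Proof.* The expected length of a given tour can be computed in polynomial time, so the decision problem is in NP. By Lemma 1, the two cases of Theorem 1 give
$$\mathrm{OPT}\le\frac{28+2\varepsilon}{7}\qquad\text{and}\qquad \mathrm{OPT}\ge\frac{29-2\varepsilon}{7},$$
respectively. Telling them apart is NP-hard. An $\alpha$-approximation would do so if $\varepsilon$ is chosen with $\alpha(28+2\varepsilon)<29-2\varepsilon$. $\square$

Since $29/28>1.0242>1.0117$, this contains both bounds of [3], and neither needs the UGC.

The reduction also gives APX-hardness in the sense of L-reductions. Multiply all distances by $7q$, so that the optimum becomes $28q+2K\le30q$. Flipping all variables changes the truth of every equation, so $q-K\ge q/2$, and the optimum is at most $60(q-K)$. By the first half of the proof of Lemma 1, a tour within $\Delta$ of the optimum yields an assignment within $\Delta/2$ of the optimum. This is an L-reduction from the APX-hard problem Max 3-Lin.

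Finally, NP-completeness alone needs only Lemma 1 and the NP-hardness of computing $K$, which is elementary. Given a graph with edge set $E$, take the equation $\bar x_a+x_b+z=0$ for every edge $(a,b)$, and $|E|$ copies of $z+z+z=0$. Setting $z=0$ is optimal, so $|E|-K$ is the size of a maximum cut, which is NP-hard to compute [13].

## 3 Nested Scenarios

Suppose now that $S_1\subseteq\dots\subseteq S_m$. For this case, [3] gives a 9-approximation, whose analysis splits a sequence of tours into its even and odd terms. Fixed thresholds make the split unnecessary. This is the usual doubling technique, as used for minimum latency by Blum et al. [14].

Discard empty scenarios and fix $r\in S_1$. Let $T_j^*$ be the length of an optimal tour on $S_j$, and compute a tour on $S_j$ of length $T_j\le\frac32T_j^*$ [15]. Put $S_j$ in class $i\in\mathbb Z$ if $2^{i-1}<T_j\le2^i$, and in class $-\infty$ if $T_j=0$. Go through the nonempty classes in increasing order. For each, traverse the tour of its largest scenario, starting and ending at $r$. The first-stage tour lists the vertices in order of first visit, followed by any unvisited vertices.

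**Theorem 3.** *This algorithm is a 6-approximation for metric instances with nested scenarios.*

*Proof.* Let $S_j$ be in class $i$. It is contained in the largest scenario of that class. Hence its second-stage tour is a shortcut of the closed walk formed by the chosen tours of the classes up to $i$. If $i=-\infty$, this walk has length 0. Otherwise its length is at most
$$\sum_{h\le i}2^h=2^{i+1}<4T_j\le6T_j^*.$$
The result follows from $\mathrm{OPT}\ge\sum_jp_jT_j^*$. $\square$

## 4 Conclusion

We derived the hardness of *a priori* TSP with scenarios of size four directly from linear equations modulo 2. The aim was a short proof, and $29/28$ is not the best constant available. Inserting the gap form of the Max Cut results [6, 8] into the reduction of [3] gives about 1.047, at the price of the machinery avoided here. On the other side, a random tour achieves ratio $4/3$ in expectation for scenarios of size four [3]. It would be interesting to know whether an elementary reduction can approach this value, and whether the ratio 1.0242 can be excluded for planar metrics from Theorem 1 alone.
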